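# Online Learning with Flexible Switching: Minimax Regret under Time-Varying Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner often has to pay to change its action, and the price can vary from round to round. The optimal regret is well understood when the price is constant, but guarantees for varying prices can be far from optimal. We determine the minimax regret for every price sequence, and more generally for every sequence of independent random prices. The characterization is tight up to universal constants under full information and up to one logarithmic factor under bandit feedback. Our algorithms need no knowledge of future prices. They build on the decoupling of computation from communication in the federated learning algorithm FlexFL: losses accumulate in a residual, and a virtual queue decides when releasing them is worth the current price. For a fixed number of actions and prices uniform on $[0,\Lambda]$, the cost of switching over $T$ rounds falls from $\sqrt{\Lambda T}$ to $(\Lambda T)^{1/3}$ under full information, and from $\Lambda^{1/3}T^{2/3}$ to $\Lambda^{1/5}T^{3/5}$ under bandit feedback. As a special case, we close the known gaps for adversarially batched experts and bandits.

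## I. Introduction

Replacing a deployed decision consumes resources. A model must be transmitted, a service migrated, or a portfolio traded. The price depends on channel quality, system load or liquidity, and at some moments no change is possible at all.

Online learning with switching costs has mostly been studied with a constant price $\Lambda$. With $K$ actions and $T$ rounds, the regret is then of order $\sqrt{(1+\Lambda)T\log K}$ under full information [2]–[4]. Under bandit feedback it is about $\sqrt{KT}+(K\Lambda)^{1/3}T^{2/3}$ [5]–[7]. For varying prices there are upper bounds [9], [10], but no matching theory for a given sequence. Even when every price is zero or infinite, the known upper and lower bounds can differ by a polynomial factor [11].

This leaves a basic question open: *What is the minimax regret for a given sequence of prices or price distributions, and can it be attained without seeing future prices?* Three obstacles stand in the way. *1)* The total price is the wrong statistic, since a high price is harmless when a cheap round follows it. *2)* Waiting for a cheap round makes the action stale, and the learner does not know how long the wait will be. *3)* For random prices, even treating every realization optimally can be polynomially suboptimal.

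Our starting point is FlexFL, due to Wang, Perazzone, Ji and Chan [1]. That algorithm stores untransmitted updates in a residual, so that computation and communication can occur in different rounds. It scales an operation performed with probability $q$ by $1/q$, and it uses virtual queues to respond to current costs. We use these devices to decouple *learning* from *switching*. Losses wait in a residual, and a queue measuring that residual sets the highest acceptable price. If this price is offered with probability $q$, the learner multiplies its switching probability by $1/q$ when the offer comes. The random price thus plays the role of FlexFL's participation coin.

The paper makes four contributions.

1. We define a complexity $\Gamma$ of the price distributions. We prove that the full-information minimax regret is $\Theta(\Gamma)$ and is attained by an online algorithm, FlexHedge (Theorems 2 and 3).
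2. We give the analogous characterization for bandits, up to a factor $O(\log T)$ (Theorems 4 and 5).
3. We obtain closed forms for arbitrary batch structures and for i.i.d. prices (Corollaries 1 and 2).
4. For i.i.d. prices, we show that the distribution need not be known (Theorem 6).

The table gives examples, with $m=\lfloor\log_2K\rfloor$. Every entry is capped at $T$, and the bandit entries are tight up to a logarithm.

| Prices | Full information | Bandit feedback |
|---|---|---|
| Constant $\Lambda$ (known) | $\sqrt{mT(1+\Lambda)}$ | $\sqrt{KT}+(K\Lambda T^2)^{1/3}$ |
| Uniform on $[0,\Lambda]$ | $\sqrt{mT}+(m^2\Lambda T)^{1/3}$ | $\sqrt{KT}+(K^2\Lambda T^3)^{1/5}$ |
| $0$ with probability $p$, else $\infty$ | $\sqrt{mT}+m/p$ | $\sqrt{KT/p}$ |

## II. Related Works

Constant switching costs have been handled by lazy perturbed leaders [2], the shrinking dartboard [3], and mini-batching [5]. Switching budgets are studied in [4] and feedback graphs in [8]. Dekel et al. [6] proved the $\widetilde\Omega(T^{2/3})$ bandit lower bound with a multi-scale random walk, which we reuse. Gan [7] recently found the exact logarithmic factor. We do not improve these constant-price results.

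Rouyer et al. [9] give bandit upper bounds for changing switching costs. For convex optimization with movement prices $\lambda_t$, Esposito et al. [10] obtain bounds that scale with $\sqrt{T+\sum_t\lambda_t}$. The closest work is by Qiao and Wu [11], who allow updates only at prescribed times. Their bounds for experts and adversarial bandits match, or nearly match, when no batch is too long. To our knowledge, no earlier work characterizes the regret for general price sequences or for random prices.

Several of our tools are older than [1]. Residuals come from error feedback [12], and quadratic queue potentials from Lyapunov optimization [13]. Balancing a payment against accumulated waiting is classical in TCP acknowledgment [14]. Kanade et al. [15] used rare random synchronization to offset staleness against an oblivious adversary. Losses that are constant on blocks are a standard lower-bound device, used for example in [4], [11].

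## III. Priced Switching and FlexHedge

### A. Learning Objective

There are $K\ge2$ actions and loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner plays $A_t$. It observes $\ell_t$ under *full information*, or only $\ell_t(A_t)$ under *bandit feedback*. It then sees a price $\lambda_t\in[0,\infty]$ and chooses $A_{t+1}$. With the convention $\infty\cdot0=0$, its regret is

$$
R=\mathbb E\Big[\sum_{t=1}^T\ell_t(A_t)+\sum_{t=1}^{T-1}\lambda_t\mathbb 1\{A_{t+1}\ne A_t\}\Big]-\min_i\sum_{t=1}^T\ell_t(i).
$$

**Assumption 1.** The prices are independent, with arbitrary distribution functions $F_t(x)=\Pr(\lambda_t\le x)$. The losses are fixed before the prices are drawn, and may depend on $F_1,\dots,F_T$.

The minimax regret $R^*$ is the infimum over learners of the supremum of $R$ over losses. Our lower bounds hold even for learners that see all distributions and all realized prices in advance. FlexHedge uses $F_t$ only in round $t$, and our bandit algorithm never uses it.

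Point masses cover every deterministic price sequence, and in that case seeing $\lambda_t$ reveals $F_t$. By conditioning, they also cover arbitrarily dependent prices whose realization is known to the adversary.

### B. FlexHedge Algorithm

FlexHedge works under full information and runs in phases. Each phase has an integer scale $H\ge1$, chosen in Section IV.

**Algorithm 1: one phase of FlexHedge.** Set $\eta=1/(24H)$. Start with a uniform distribution $\mathbf y$, residual $\mathbf e=\mathbf 0$ and queue length $Q=0$. Keep the current action and mark the learner *unsynchronized*. After each round $t$, do the following.

1. Set $B_t=Q_t+1$ and $\mathbf b_t=\mathbf e_t+\ell_t$.
2. Set $q_t=F_t(B_t)$, $\;r_t=\min\{B_t,q_t/\eta\}$, and $Q_{t+1}=\min\{B_t-r_t,\,H-1\}$.
3. Set $\mathbf v_t=(r_t/B_t)\mathbf b_t$ and $\mathbf e_{t+1}=(Q_{t+1}/B_t)\mathbf b_t$.
4. Set $y_{t+1}(i)\propto y_t(i)\exp(-\eta v_t(i))$.
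5. Choose $A_{t+1}$ by the first rule that applies.
   - If unsynchronized and $\lambda_t\le H$, draw $A_{t+1}\sim\mathbf y_{t+1}$ and become *synchronized*.
   - If synchronized and $\lambda_t\le B_t$, draw $A_{t+1}\sim\mathbf y_{t+1}$ with probability $(1-\exp(-\eta v_t(A_t)))/q_t$, and keep $A_t$ otherwise.
   - In all other cases, keep $A_t$.

*1) Residual:* Exponential weights receives only the released vector $\mathbf v_t$. The rest of $\mathbf b_t$ is carried over, except for a part that is discarded when the queue is full.

*2) Virtual Queue:* The backlog $B_t\in[1,H]$ bounds the stored loss. By induction, $\mathbf e_t\in[0,Q_t]^K$, $\mathbf b_t\in[0,B_t]^K$ and $\mathbf v_t\in[0,r_t]^K$. The backlog is also the highest price that a synchronized learner accepts.

*3) Amplified Switching:* The second rule of step 5 is the shrinking dartboard [3] with its redraw probability divided by $q_t$. The result is a valid probability because $\eta r_t\le q_t$. If $q_t=0$, the rule almost surely does not apply.

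Steps 1–4 do not depend on the realized prices, so every quantity in them is deterministic.

### C. Regret Analysis

The following bound, proved in Appendix A, reduces the regret to the total backlog.

**Theorem 1.** *Under Assumption 1, run Algorithm 1 on a fixed interval of rounds, and let $S=\sum_tB_t$ over that interval. Its expected loss plus payments exceeds the loss of any fixed action by at most*

$$
24H\ln K+28H+3S/H .
$$

A larger scale slows learning but makes the backlog cheaper. It remains to relate $S$ to the prices and to choose $H$ online.

## IV. Control Decisions

### A. Problem Formulation

For an interval $I$ of rounds, let $I^\circ$ be $I$ without its last round. The prices indexed by $I^\circ$ are those of switches within $I$. We call $I$ **$H$-blocked** if $|I|\le H$ and

$$
\begin{aligned}
\sum_{t\in I^\circ}F_t(|I|)&\le\frac{|I|}{8H}&&\text{(full information)},\\
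\sum_{t\in I^\circ}F_t\big(|I|^2/H\big)&\le\frac12&&\text{(bandit feedback)}.
\end{aligned}
$$

A blocked interval is unlikely to contain an affordable switch. Singletons are always blocked. Define

$$
V(H)=\max\Big\{\sum_j|I_j|^2:\ I_1,I_2,\ldots\subseteq\{1,\dots,T\}\text{ are disjoint and $H$-blocked}\Big\}.
$$

Let $\kappa=m=\lfloor\log_2K\rfloor$ under full information, and $\kappa=K$ under bandit feedback. Our complexity measure is

$$
H^\star=\min\{H\in\{1,2,4,\dots\}:V(H)\le2\kappa H^2\},\qquad \Gamma=\min\{T,\kappa H^\star\}.
$$

Since $V(H)\le TH$, the scale $H^\star$ exists. The same inequality, applied at $H^\star/2$, shows that $\kappa H^\star<T$ whenever $H^\star\ge2$. The rest of this section concerns full information.

### B. Online Decision Making

FlexHedge starts with $H=1$ and an arbitrary action. After the first round in which the total backlog $S$ of the phase exceeds $11mH^2$, it doubles $H$ and starts a new phase. The phase boundaries are deterministic, and $T$ need not be known.

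### C. Analysis of the Control Algorithm

We first split an arbitrary backlog trajectory into intervals.

**Lemma 1.** *Let $B_1,\dots,B_N\in[1,H]$ satisfy $B_1=1$ and $B_{t+1}\le B_t+1$. Then $\{1,\dots,N\}$ has a partition into consecutive intervals $I_1,I_2,\dots$, with right endpoints $t_j$ and lengths $n_j=\lfloor(B_{t_j}+1)/2\rfloor\le H$, such that:*

*(a) $B_s\ge n_j$ and $B_{s+1}>1$ for every $s\in I_j^\circ$;*

*(b) $\sum_tB_t\le4\sum_jn_j^2$.*

*Proof.* Construct the intervals from right to left. This is possible because $1\le\lfloor(B_t+1)/2\rfloor\le B_t\le t$.

For $s\in I_j$ we have $B_s\ge B_{t_j}-(n_j-1)\ge n_j$. If $I_j^\circ$ is nonempty, then $n_j\ge2$, and (a) follows.

Also $B_{t_j}<2n_j+1\le3n_j$. With $n_0=0$, this gives $B_s\le3n_{j-1}+n_j$ on $I_j$. Hence $\sum_tB_t\le\sum_jn_j(3n_{j-1}+n_j)\le4\sum_jn_j^2$. ∎

**Theorem 2.** *Under Assumption 1, FlexHedge has regret at most $200\,\Gamma$.*

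*Proof.* We first show that, at every point of a phase with scale $H$,

$$
S\le\tfrac{16}{3}V(H).\tag{1}
$$

Apply Lemma 1 to the rounds of the phase so far. For $s\in I_j^\circ$, part (a) gives $Q_{s+1}>0$, so $r_s<B_s$. Therefore

$$
r_s=24HF_s(B_s)\ge24HF_s(n_j).
$$

Suppose $I_j$ is not blocked. Then $\sum_{s\in I_j^\circ}r_s>3n_j$. Since $B_{s+1}\le B_s-r_s+1$, the first round $a$ of $I_j$ satisfies

$$
B_a>B_{t_j}-(n_j-1)+3n_j\ge4n_j .
$$

So $a$ is not the first round of the phase, and $B_{t_{j-1}}\ge B_a-1>4n_j-1$. It follows that $n_{j-1}\ge2n_j$.

Thus every maximal run of unblocked intervals follows a blocked interval, and the lengths at least halve at each step along the run. Summing the geometric series gives $\sum_jn_j^2\le\frac43V(H)$. Part (b) now proves (1).

By (1), a phase with scale $H^\star$ never ends. Every phase has $S\le11mH^2+H\le12mH^2$, and $24\ln K\le34m$. Theorem 1 therefore bounds the regret of a phase by $98mH$. Summing over $H\le H^\star$ gives $196mH^\star$.

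This proves the claim if $\Gamma=mH^\star$. Otherwise $H^\star=1$, every payment is at most one, and the regret is at most $2T=2\Gamma$. ∎

**Theorem 3.** *Under Assumption 1 and full information, $R^*\ge\Gamma/20$.*

*Proof.* Suppose $H^\star\ge2$, and put $H=H^\star/2$. There are disjoint $H$-blocked intervals $I_j$ whose lengths satisfy $\sum_jn_j^2>2mH^2$. Since $n_j\le H$, we can greedily form $m$ disjoint groups $G_1,\dots,G_m$ of these intervals with

$$
H^2\le\sum_{j\in G_k}n_j^2\le2H^2 .
$$

Label the actions by vectors $u\in\{\pm1\}^m$, using every label at least once. Draw independent uniform signs $\sigma_j$. For $j\in G_k$, give action $u$ the loss $(1-\sigma_ju_k)/2$ throughout $I_j$. All other losses equal $1/2$.

Khintchine's inequality [16] states that $\mathbb E|\sum_j\sigma_jn_j|\ge(\sum_jn_j^2/2)^{1/2}$. So the best action has expected loss at most $T/2-mH/(2\sqrt2)$.

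Let $a_j$ be the first round of $I_j$. The learner's loss plus payments within $I_j$ is at least

$$
\sum_{t\in I_j}\ell_t(A_{a_j})-n_j\mathbb 1\{\lambda_t\le n_j\text{ for some }t\in I_j^\circ\}.
$$

Indeed, if the indicator is one, this expression is nonpositive. If it is zero, the learner either keeps $A_{a_j}$ or pays more than $n_j$.

The action $A_{a_j}$ is independent of $\sigma_j$, and $I_j$ is blocked. The expression therefore has mean at least $n_j/2-n_j^2/(8H)$. Summing, the learner's expected cost is at least $T/2-mH/4$, and its expected regret is at least

$$
\Big(\frac1{2\sqrt2}-\frac14\Big)mH\ge\frac{mH^\star}{20}.
$$

The signs are independent of the prices, so some fixed loss sequence has at least this regret.

If $H^\star=1$, then $T=V(1)\le2m$. The same construction with $\min\{T,m\}$ singleton groups gives regret at least $\min\{T,m\}/2\ge T/4$. ∎

*Insights:* The queue supplies both sides of the characterization. A small backlog gives small regret by Theorem 1. A large backlog exhibits blocked intervals by (1), and an adversary can use those intervals against any learner.

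An interval of length $n$ stops being blocked once it offers an affordable switch with probability of order $n/H$. This can be far below one. Amplified switching lets such rare opportunities keep the *average* action up to date, which is all that matters when the losses are fixed in advance.

## V. Bandit Feedback

In this section, $V$, $H^\star$ and $\Gamma$ have their bandit definitions.

### A. Algorithm

The base learner is mirror descent on the simplex with regularizer $-2\sum_i\sqrt{p(i)}$, a uniform start, and importance-weighted loss estimates $\hat v_j$ [17]. For nonnegative estimates and step size $\eta$, its regret on the estimates is at most $2\sqrt K/\eta+\eta\sum_{j,i}p_j(i)^{3/2}\hat v_j(i)^2$. For fixed losses $\mathbf v_j\in[0,c_j]^K$, taking expectations gives the regret bound

$$
2\sqrt K/\eta+\eta\sqrt K\sum_jc_j^2.\tag{2}
$$

**Algorithm 2: one bandit phase with scale $H$.** Start a fresh base learner with $\eta=1/(\sqrt KH)$. Open a block with the current action and backlog $B=1$. After each round $t$, do the following.

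1. If $\lambda_t>B_t^2/H$, keep the action and set $B_{t+1}=\min\{B_t+1,H\}$.
2. Otherwise close the block. Unless it is the first block of the phase, report to the base learner the total loss of its first $H$ rounds, or of all its rounds if it is shorter. Draw the next action from the base learner, and open a new block with $B_{t+1}=1$.

We start with $H=1$. After the first round in which the phase total $S=\sum_tB_t$ exceeds $KH^2$, we double $H$ and start a new phase.

### B. Analysis

Let $\phi_H(n)=\min\{n,n^2/H\}$. For realized prices, define the best offline schedule by

$$
\mathrm{OPT}(H)=\min\Big\{\sum_{\text{cuts after round }t}\lambda_t+\sum_{\text{blocks }J}\phi_H(|J|)\Big\},
$$

where the minimum is over partitions of $\{1,\dots,T\}$ into consecutive blocks. This quantity is nonincreasing in $H$ and at most $T$.

**Theorem 4.** *For all fixed prices and losses, and every $H\in\{1,2,4,\dots\}$, the bandit algorithm has regret at most $26KH+208\,\mathrm{OPT}(H)$. Under Assumption 1, its regret is $O(\Gamma)$.*

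*Proof.* Fix the prices. This fixes all blocks and phases.

*Regret of a phase.* Let $c_j$ be the length of block $j$, capped at the scale $H$ of the phase. Then $\sum_jc_j^2\le2S$, so the payments total at most $2S/H$. By (2), the base learner's regret is at most $2KH+2S/H$.

The rounds not covered by (2) are the first $H$ rounds of the first block, and the rounds beyond position $H$ in any block. The latter have $B_t=H$, so there are at most $S/H$ of them. Since $S\le2KH^2$, the phase has regret at most $13KH$. The total regret is thus at most $26KH_f$, where $H_f$ is the last scale used.

*Comparison with the offline schedule.* Apply Lemma 1 to a phase with scale $H$. By (a), every price in $I_j^\circ$ exceeds $n_j^2/H$. Any schedule either cuts inside $I_j$ and pays at least that much, or contains $I_j$ in a single block. For each block $J$, we have $\phi_H(|J|)\ge\sum_{I_j\subseteq J}n_j^2/H$. Therefore

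$$
\mathrm{OPT}(H)\ge\sum_jn_j^2/H\ge S/(4H).
$$

If $H_f\ge2$, the phase with scale $H_f/2$ ended, so $KH_f<8\,\mathrm{OPT}(H_f/2)$. By monotonicity, $KH_f\le KH+8\,\mathrm{OPT}(H)$ for every power of two $H$. This proves the first claim. The regret is also $O(T)$: either $KH_f<8T$, or $H_f=1$ and every payment is at most one.

*Random prices.* It remains to prove that $\mathbb E\,\mathrm{OPT}(H)\le12V(H)/H$, and then to take $H=H^\star$.

Partition the rounds from left to right, each time taking the longest $H$-blocked interval. Call the intervals $I_j$ and their lengths $n_j$. In each $I_j$, cut after the first round $t<T$ with $\lambda_t\le4n_j^2/H$, if there is one. These cuts cost at most $4V(H)/H$.

If $I_j$ is not last and $n_j<H$, maximality gives $\sum_{t\in I_j}F_t((n_j+1)^2/H)>1/2$. Such an interval is uncut with probability at most $e^{-1/2}$, independently of the others.

Let $g_t$ be the position of round $t$ in its block, capped at $H$. For $t\in I_j$, go back to the latest earlier interval that is cut or has length $H$, or to the start if there is none. This shows that

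$$
g_t\le n_j+\sum_{k<j}n_k\,\mathbb 1\{I_{k+1},\dots,I_{j-1}\text{ are uncut and shorter than }H\}.
$$

By Cauchy–Schwarz,

$$
\mathbb E\sum_tg_t\le\sum_jn_j^2+\sum_{k<j}e^{-(j-k-1)/2}n_kn_j\le4\sum_jn_j^2\le4V(H).
$$

Finally, $\phi_H(n)\le\frac2H\sum_{k=1}^n\min\{k,H\}$. So the blocks cost at most $8V(H)/H$ in expectation. ∎

**Theorem 5.** *Under Assumption 1 and bandit feedback, $R^*\ge\Gamma/(2048\log_2(2T))$.*

The proof is in Appendix B. Some logarithmic loss relative to $\Gamma$ is unavoidable. For unit prices and fixed $K$, we have $\Gamma=\Theta(T^{2/3})$, whereas $R^*=\Theta((T/\log T)^{2/3})$ by [7].

## VI. Specific Prices

### A. Prescribed Update Times

Suppose every price is deterministically $0$ or $\infty$. The free switches divide the horizon into batches of lengths $\beta_1,\beta_2,\dots$, as in [11].

**Corollary 1.** *For every batch structure and both feedback models,*

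$$
R^*=\Theta\Big(\inf_{h>0}\Big\{\kappa h+\sum_j\min\{\beta_j,\beta_j^2/h\}\Big\}\Big).
$$

*Proof.* Write $J_h$ for the expression in braces. The $H$-blocked intervals are exactly the intervals of length at most $H$ that lie inside one batch. Hence $V(H)/H$ lies between $\frac12\sum_j\phi_H(\beta_j)$ and $\sum_j\phi_H(\beta_j)$. Taking $h=H^\star$ or $h\to0$ gives $\inf_hJ_h\le5\Gamma$.

Conversely, $J_h\ge T$ for $h<1$. For $h\ge1$, take the power of two $H\in[J_h/\kappa,2J_h/\kappa)$. Then $H\ge h$, so $V(H)\le HJ_h\le\kappa H^2$. Thus $\Gamma\le2J_h$.

Now apply Theorems 2–5. For these prices Theorem 5 holds without the logarithm, as shown at the end of Appendix B. ∎

The bandit bounds in [11] are $O(\min\{T,\|\beta\|_2\sqrt{K\log K}\})$ and $\Omega(\min\{\|\beta\|_2\sqrt K,\|\beta\|_2^2/\max_j\beta_j\})$. Each can be off by a factor of order $\sqrt K$ or more. To see this, take one batch of length $n\ge K^2$.

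- With $\lceil n^2/K\rceil$ further unit batches, $R^*=\Theta(n)$, while their upper bound is of order $n\sqrt{K\log K}$.
- With $n^2$ further unit batches, $R^*=\Theta(n\sqrt K)$, while their lower bound is of order $n$.

### B. Identically Distributed Prices

Let $F_t=F$ for all $t$, and let $F^{-1}(q)=\inf\{x\in[0,\infty]:F(x)\ge q\}$.

**Corollary 2.** *We have $\Gamma=\Theta(\min\{T,\inf_{0<q\le1}G_q\})$, where*

$$
G_q=\begin{cases}m/q+\sqrt{mT(1+F^{-1}(q))}&\text{(full information)},\\[2pt]\sqrt{KT/q}+qTF^{-1}(q)&\text{(bandit feedback)}.\end{cases}
$$

*Proof.* Whether an interval is blocked now depends only on its length. If $n$ is the largest $H$-blocked length, then $Tn/2\le V(H)\le Tn$.

For the upper bound, fix $q$ with $G_q<T$. Then $G_q\ge\kappa$, so we may take a power of two $H\in[G_q/\kappa,2G_q/\kappa)$.

- Under full information, $n\ge2$ implies $F(n)\le1/(4H)<q$. Hence $n\le1+F^{-1}(q)$, and $Tn\le mH^2$.
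- Under bandit feedback, either $n^2/H<F^{-1}(q)$, or $(n-1)q\le1/2$ and so $n\le1/q$. Since $T/q\le KH^2$ and $qTF^{-1}(q)\le KH$, both cases give $Tn\le KH^2$.

Thus $H^\star\le H$ and $\Gamma\le2G_q$.

For the lower bound, take $H=H^\star$, so that $Tn\le4\kappa H^2$. If $n=\min\{H,T\}$, then $T\le4\kappa H$ and we are done. Otherwise the length $n+1$ violates the probability condition.

- Under full information, $q=1/(8H)$ has $F^{-1}(q)\le n+1$, so $G_q\le12mH$.
- Under bandit feedback, $q=1/(2n)$ has $F^{-1}(q)\le4n^2/H$, so $G_q\le11KH$. ∎

Optimizing over $q$ gives the table in Section I. The corollary also separates the two feedback models. Let $K=2$, and let each switch be free with probability $T^{-1/2}$ and impossible otherwise. The full-information regret is then $\Theta(\sqrt T)$. An adversary who sees the prices forces $\Omega(T^{3/4})$ by Corollary 1, because there are only $O(\sqrt T)$ batches on average. Under bandit feedback, seeing independent prices gains the adversary at most a logarithmic factor, because Theorem 4 bounds the regret for each realization.

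### C. Unknown Distribution

FlexHedge needs the exact probability of a cheap round. For i.i.d. prices, the rank of the current price among earlier prices provides an event of known probability. Appendix C uses this to prove the following result.

**Theorem 6.** *There is a full-information algorithm that knows only $K$ and $T$ and, for i.i.d. prices with any distribution $F$, has regret*

$$
O\Big(\inf_{0<q\le1}\Big\{\frac{\ln(KT)}q+\sqrt{T\,(1+F^{-1}(q))\ln(KT)}\Big\}\Big).
$$

## VII. Conclusion

The difficulty of learning under time-varying switching prices is governed by a packing of intervals in which affordable switches are rare. A residual controlled by a virtual queue attains this rate online. The result is tight up to constants under full information and for all batch structures, and up to one logarithm for bandits in general.

Three questions remain. We have not determined the exact logarithmic factor for each bandit instance. For random prices that are not identically distributed, FlexHedge needs the current distribution. Finally, the characterization does not cover dependent prices that are hidden from the adversary.

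## Appendix A: Proof of Theorem 1

Number the rounds of the phase $1,\dots,N$. Let $d_t=B_t-r_t-Q_{t+1}$ be the discarded backlog. Since $B_t\le H$, we have $0\le d_t\le(B_t-H+1)_+\le B_t/H$. Also $r_tB_t\le B_t^2-Q_{t+1}^2$ and $Q_1=0$. Hence

$$
\sum_td_t\le\frac SH,\qquad\sum_tr_tB_t\le\sum_t(B_t^2-Q_t^2)\le2S.\tag{3}
$$

*The virtual distribution.* Write $\ell_t=\mathbf v_t+\mathbf z_t+\mathbf e_{t+1}-\mathbf e_t$, where $\mathbf z_t=(d_t/B_t)\mathbf b_t\in[0,d_t]^K$. Summation by parts gives

$$
\sum_t\langle\mathbf y_t,\ell_t\rangle=\sum_t\langle\mathbf y_t,\mathbf v_t+\mathbf z_t\rangle+\sum_t\langle\mathbf y_t-\mathbf y_{t+1},\mathbf e_{t+1}\rangle+\langle\mathbf y_{N+1},\mathbf e_{N+1}\rangle .
$$

For every action $i$, the exponential weights bound for nonnegative losses [18] states that

$$
\sum_t\langle\mathbf y_t,\mathbf v_t\rangle\le\sum_tv_t(i)+\frac{\ln K}\eta+\frac\eta2\sum_tr_t^2 .
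$$

Moreover $\sum_tv_t(i)\le\sum_t\ell_t(i)$. Since $\mathbf y_{t+1}\ge(1-\eta r_t)\mathbf y_t$ coordinatewise, we have $\langle\mathbf y_t-\mathbf y_{t+1},\mathbf e_{t+1}\rangle\le\eta r_tQ_{t+1}$. Using $r_t/2+Q_{t+1}\le B_t$ and (3), we obtain

$$
\sum_t\big(\langle\mathbf y_t,\ell_t\rangle-\ell_t(i)\big)\le\frac{\ln K}\eta+2\eta S+\frac SH+H.\tag{4}
$$

*The played action.* Let $\tau$ be the first round of the phase with $\lambda_\tau\le H$, or $\infty$ if there is none. We show by induction that $A_t$ has distribution $\mathbf y_t$ given $\tau<t$.

Given $\tau=t$, the action $A_{t+1}$ is drawn from $\mathbf y_{t+1}$. Given $\tau<t$, the price $\lambda_t$ has distribution $F_t$ and is independent of $A_t$. The factors $q_t$ and $1/q_t$ therefore cancel, and action $i$ is redrawn with probability $1-\exp(-\eta v_t(i))$. With $Z=\sum_iy_t(i)\exp(-\eta v_t(i))$, the next action equals $i$ with probability

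$$
y_t(i)\exp(-\eta v_t(i))+(1-Z)\,y_{t+1}(i)=y_{t+1}(i).
$$

This completes the induction. It follows that $\mathbb E\,\ell_t(A_t)\le\langle\mathbf y_t,\ell_t\rangle+\Pr(\tau\ge t)$.

*Payments.* Synchronization costs at most $H$. Afterwards, a redraw in round $t$ has probability at most $\eta r_t$ and price at most $B_t$. By (3), the expected payments are at most $H+2\eta S$.

*Time to synchronize.* The queue satisfies $k=\sum_{s\le k}(r_s+d_s)+Q_{k+1}$. Also $F_s(H)\ge q_s\ge\eta r_s$. By independence, for $k\le N$,

$$
\Pr(\tau>k)\le\exp\Big(-\eta\sum_{s\le k}r_s\Big)\le\exp\big(-\eta(k-H-S/H)_+\big).
$$

Hence $\sum_{t\le N}\Pr(\tau\ge t)\le1+H+S/H+1/\eta\le26H+S/H$. Adding this and the payments to (4), with $\eta=1/(24H)$, proves the theorem. ∎

## Appendix B: Proof of Theorem 5

If $H^\star=1$, then $T\le2K$. Give one uniformly random action loss $0$ and all others loss $1$. The learner finds it by round $t$ with probability at most $t/K$. The regret is therefore at least $\min\{T,K\}/4\ge T/8$.

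Now let $H^\star\ge2$, $H=H^\star/2$ and $w=\log_2H^\star\le\log_2(2T)$. Choose disjoint $H$-blocked intervals $I_j$ whose lengths satisfy $KH^2\le\sum_jn_j^2\le2KH^2$. Set

$$
\sigma^2=\frac1{256w},\qquad\alpha=\frac1{128w},\qquad\epsilon_j=\frac{\alpha n_j}H .
$$

*Losses.* Each interval receives an independent copy of the multi-scale walk of [6]. Index its rounds by $s=1,\dots,n_j$. Let $\rho(s)$ be $s$ minus the largest power of two dividing $s$. Set $X_0=0$ and $X_s=X_{\rho(s)}+\xi_s$, with independent $\xi_s\sim\mathcal N(0,\sigma^2)$.

Each $X_s$ is a sum of at most $w$ increments, so Chebyshev's inequality gives $\Pr(|X_s|>1/4)\le1/16$. Each round belongs to at most $w$ of the ranges $(\rho(s),s]$, because ranges of equal length are disjoint.

Draw a uniform action $\chi$, common to all intervals. In round $s$ of $I_j$, action $i$ has loss $\frac12+X_s-\epsilon_j\mathbb 1\{i=\chi\}$, clipped to $[0,1]$. All other losses are zero. The action $\chi$ is optimal in every round.

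*Limiting the payments.* Modify the learner so that it stops switching for good when its next switch would bring its total payment above $KH$. When this happens, the original learner has regret above $KH$. The modified learner always has regret at most $KH+\sum_j\epsilon_jn_j\le2KH$. So the modification at most doubles the regret, and we analyze the modified learner.

*Information.* The transcript consists of the prices, the learner's random seed, and the unclipped losses $Y_s$ of the played actions. Let $P_i$ be its law given $\chi=i$, and let $P_0$ be its law when no action is favored. In each interval, put $Y_0=1/2$ and let $A_0$ be a dummy action.

Given the past, $Y_s$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{\rho(s)}$ under $P_0$. Under $P_i$, the mean is shifted by $\pm\epsilon_j$ if exactly one of $A_s$ and $A_{\rho(s)}$ equals $i$, and is otherwise the same.

Let $M_j$ be one plus the number of switches within $I_j$. At most $wM_j$ rounds of $I_j$ have $A_s\ne A_{\rho(s)}$, and each of them affects at most two values of $i$. The chain rule gives

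$$
\sum_i\mathrm{KL}(P_0\|P_i)\le\frac w{\sigma^2}\sum_j\epsilon_j^2\,\mathbb E_0M_j .
$$

Let $C_j$ be the amount paid within $I_j$. Since $I_j$ is blocked, the expected number of prices in $I_j^\circ$ that are at most $n_j^2/H$ is at most $1/2$. Every other switch costs more than $n_j^2/H$. Hence $\mathbb E_0M_j\le\frac32+(H/n_j^2)\,\mathbb E_0C_j$. As $\sum_jC_j\le KH$,

$$
\sum_i\mathrm{KL}(P_0\|P_i)\le\frac w{\sigma^2}\,\alpha^2(3K+K)=\frac K{16}.
$$

*Regret.* By the inequalities of Pinsker and Jensen, $\Pr(A_t=\chi)\le1/K+\sqrt{1/32}\le11/16$ in every round. Clipping occurs with probability at most $1/16$. So each round of $I_j$ contributes expected regret at least $\epsilon_j/4$, for a total of at least $\alpha KH/4$.

The original learner therefore has expected regret at least $\alpha KH/8=\Gamma/(2048w)$. The losses are independent of the prices, so some fixed loss sequence has at least this regret. ∎

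For the prices of Corollary 1, the modified learner cannot switch within a blocked interval. We may then replace the walk by a single Gaussian value per interval. Only the first observation in each interval carries information, and the argument holds with $w=1$.

## Appendix C: Proof of Theorem 6

Let $L=\lceil12\ln(KT)\rceil$. The algorithm runs phases with $H=8,16,32,\dots$ until round $T$. Each phase has three stages.

1. Keep the action for $HL$ rounds, and let $\theta$ be the $4L$-th smallest of their prices. If $\theta>H$, go to the next phase.
2. During the next $HL$ rounds, move to a uniformly random action at the first price that is at most $\theta$.
3. For $N=\lceil LH^2/(1+\theta)\rceil$ rounds, update $\mathbf y_t$ by exponential weights on $\ell_t$, with step size $1/H$ and a uniform start. If $U_t\le1/H$ and $\lambda_t\le\theta$, redraw from $\mathbf y_{t+1}$ with probability $H(1-\exp(-\ell_t(A_t)/H))$.

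To define $U_t$, suppose $\lambda_t$ is the $k$-th price since the start of stage 2. Let $\mathrm{rk}_t$ be its rank among these $k$ prices in increasing order, breaking ties by independent uniform labels attached to the prices. Then $U_t=(\mathrm{rk}_t-\omega_t)/k$, where $\omega_t$ is independent and uniform on $(0,1)$.

The sequential ranks of i.i.d. observations without ties are independent, and the $k$-th is uniform on $\{1,\dots,k\}$ [19]. So, given the history through stage 1, the $U_t$ are independent and uniform on $(0,1)$.

*An idealized learner.* Consider a learner with the same randomness that always makes the move of stage 2, at the end of that stage if necessary. It ignores the test $\lambda_t\le\theta$ in stage 3 and is charged $\theta$ per redraw. The induction of Appendix A shows that its action in stage 3 has distribution $\mathbf y_t$. Its expected regret in a phase is therefore at most

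$$
2HL+\theta+H\ln K+N(1+\theta)/H=O(HL)
$$

if $\theta\le H$, and at most $HL$ otherwise. Its total regret is $O(L\,\mathbb EH_f)$, where $H_f$ is the last scale.

*Coupling.* By Chernoff bounds, each of the following events has conditional probability at most $e^{-L/4}\le T^{-3}$:

- at the end of a stage 1, $F(\theta)<2/H$;
- at the end of a stage 1, $\theta>F^{-1}(8/H)$;
- for a given $k\ge HL$, we have $F(\theta)\ge2/H$, yet fewer than $k/H$ of the first $k$ prices since the start of stage 2 are at most $\theta$.

At most three such events are associated with each round. So none occurs with probability at least $1-3T^{-2}$. In that case stage 2 finds a price at most $\theta$, and in stage 3, $\lambda_t>\theta$ implies $U_t>1/H$. The two learners then act identically, and the real one pays no more.

Every real payment is at most $\theta\le H\le T$. The exceptional event therefore adds at most $3T^{-2}(T+T^2)=O(1)$ to the regret.

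*The last scale.* Fix $q$ and put $x=F^{-1}(q)$. Outside the exceptional event, any phase with

$$
H\ge\max\big\{8/q,\;x,\;\sqrt{T(1+x)/L}\big\}
$$

is the last, because it has $\theta\le x\le H$ and $N\ge T$. In all cases $LH_f\le\max\{8L,2T\}$. Since $\min\{Lx,T\}\le\sqrt{LTx}$, we conclude that $L\,\mathbb EH_f=O\big(L/q+\sqrt{LT(1+x)}\big)$. ∎
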